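\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Th}{Theorem}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\def\E{{\mathrm{E}}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\calE{{\mathcal E}}
\def\calF{{\mathcal F}}
\def\calG{{\mathcal G}}
\def\calH{{\mathcal H}}
\def\calN{{\mathcal N}}
\def\calR{{\mathcal R}}
\def\calT{{\mathcal T}}
\def\calV{{\mathcal V}}
\def\tcal{\wh\tau_{\rm cal}}
\def\tcon{\wh\tau_{\rm con}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{How Many External Controls Does an Unknown Shift Cost?\\ Minimax Borrowing under High-Dimensional\\ Log-Linear Shift Models}
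\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
External controls can sharpen a randomized trial when their distribution shift from the trial is known or follows a small parametric model. A credible shift model, however, may have more parameters than the trial has patients. We determine how many external controls are then needed. Consider $n$ trial patients, $m$ external controls, a bounded outcome with unrestricted regression, and a bounded log density ratio that is correctly specified up to an unknown element of a $d$-dimensional linear space. The goal is the variance reduction of an oracle that knows the control outcome regression, uniformly over the model and for every space of dimension $d$. If $d\le n/\log n$, this goal is attainable if and only if $m/n\to\infty$. If $d\ge n^{1+\delta}$ for a fixed $\delta>0$, it is attainable if and only if $m/(nd)\to\infty$. In the latter range, no part of the reduction can be guaranteed when $m=o(nd)$, even under exchangeability and a main-effects logistic model. The required number of external controls jumps from order $n$ to nearly $n^2$ as $d$ crosses a polylogarithmic window around $n$. Our estimators are explicit, but in general take time exponential in $d$.
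\end{abstract}

\section{Introduction}

Randomized controlled trials (RCTs) are small, and registries and health records are large. This imbalance is the main reason to supplement a trial with external controls (ECs) \citep{Pocock1976}. Most methods for doing so assume \emph{exchangeability} of the control outcomes given covariates \citep{Li2023}. \citet{Shan2026} replace that assumption by a model for the distribution shift between the two sources. Their augmented estimator is consistent when the shift model is correct, whatever the outcome regression. In their experiments its precision improves with more external controls and deteriorates with more free shift parameters. Their theory keeps the number of these parameters fixed.

In practice, a shift model becomes believable by becoming large. Main effects for sites, diagnoses, and medications can already outnumber the trial patients. The shift then cannot be estimated, however large the external sample is, because the trial side of the density ratio is too poorly observed. One may still hope to pay for this ignorance with external data. This raises a basic question: how many external controls does it take?

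We answer this question for log-linear shift models, with no model for the outcome regression. Let $n$, $m$, and $d$ be the numbers of trial patients, external controls, and unknown shift parameters. We measure success by the variance reduction of an oracle that knows the control outcome regression. Throughout, the outcome and the log density ratio are bounded, the shift model is correct, and necessity refers to the least favorable model of dimension $d$.

Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove a product law. For $d\ge n^{1+\delta}$, the minimax shortfall from the oracle reduction has order $\min(1,nd/m)$, up to an additive $O(n^{-1/2})$. When $m=o(nd)$, the shortfall is asymptotically the same as if the external data were discarded.
\item We show that $m/n\to\infty$ is necessary and sufficient when $d\le n/\log n$. In contrast, $n^{2-\eta}$ external controls guarantee no gain once $d\ge n(\log n)^{1+5/\eta}$, for any fixed $\eta\in(0,1)$.
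\item Under exchangeability and for $d\ge n$, we show that the covariates of $d\log d$ further patients from the trial population make $m/(d\log d)\to\infty$ sufficient. For $d\ge n^{1+\delta}$, a validation sample polynomially smaller than $d$ does not remove the barrier at $nd$.
\end{itemize}

\section{Preliminary}

The trial consists of $n\ge2$ independent copies of $(X,T,Y)$, where $X$ denotes baseline covariates, $T\in\{0,1\}$ the treatment, and $Y=TY_1+(1-T)Y_0$ the outcome. In the trial population, write $\tau_t=\E(Y_t)$ and $\mu_t(x)=\E(Y_t\mid X=x)$. The estimand is $\tau=\tau_1-\tau_0$.

For a control patient we observe a record $(Z,Y)$, where $Z$ contains $X$. The leading case is $Z=X$, but $Z$ may also contain post-baseline variables or a coarsening of $Y$. Let $p$ and $q$ be the laws of $(Z,Y)$ among trial controls and external controls. The EC sample consists of $m$ independent draws from $q$, independent of the trial. All variables take values in standard Borel spaces.

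\begin{assumption}\label{ass:rct}
In the trial, $T$ is independent of $(X,Y_0,Y_1)$, and $\pi=\pr(T=1)\in(0,1)$ is known. In both sources, $|Y|\le1$.
\end{assumption}

\begin{assumption}\label{ass:shift}
For a known $B>0$, a known function $\ell$ with $\|\ell\|_\infty\le B$, and a known linear space $\calV$ of bounded functions with dimension at most $d$,
\begin{equation}\label{eq:model}
\frac{dp}{dq}(z,y)=\exp\{\ell(z,y)+v(z)\}\quad\text{for some unknown $v\in\calV$ with $\|v\|_\infty\le B$.}
\end{equation}
\end{assumption}

Model \eqref{eq:model} is a logistic model for the source of a control record. Exchangeability is the case $Z=X$ and $\ell=0$. A known exponential tilt of the outcome, as in the first experiment of \citet{Shan2026}, corresponds to $\ell$ proportional to $y$. When $Z$ is larger than $X$, the unknown part $v$ can itself produce concept shift.

For a fixed working function $g$ with $|g|\le1$, which may have been fitted on independent data, the trial-only estimator is
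\begin{equation}\label{eq:trial}
\wt\tau=\frac1n\sum_{i=1}^n\left[\frac{T_i}{\pi}\{Y_i-g(X_i)\}-\frac{1-T_i}{1-\pi}\{Y_i-g(X_i)\}\right].
\end{equation}
It is unbiased for every $g$, and it attains the trial-only efficiency bound at $g=\pi\mu_0+(1-\pi)\mu_1$. Write $\calR(\wh\tau)=n\E(\wh\tau-\tau)^2$ for the scaled risk of an estimator.

An oracle that knows $\nu(z)=\E_p(Y\mid Z=z)$ can replace each control outcome in \eqref{eq:trial} by $\nu(Z_i)$. Its risk is $\calR(\wt\tau)-G$, where
\begin{equation*}
G=\frac{\E_p\{Y-\nu(Z)\}^2}{1-\pi}.
\end{equation*}
We call $G$ the \emph{oracle gain}. For $Z=X$, it is the limit of the concept-shift gain in Proposition~1 of \citet{Shan2026}, which is computed with the shift fully known: in their notation, $\kappa\calV_\rho\to G$ as the trial fraction $\kappa$ tends to zero. Their additional gain from external covariates, which vanishes for a constant treatment effect, is not part of our benchmark.

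Define the \emph{minimax shortfall}
\begin{equation}\label{eq:shortfall}
\calE(n,m,d)=\sup_{\text{specifications}}\ \inf_{\wh\tau}\ \sup_{\text{laws}}\ \left\{\calR(\wh\tau)-\calR(\wt\tau)+G\right\}.
\end{equation}
A specification consists of the sample spaces and $(\ell,\calV,g)$, all known to the estimator. The inner supremum is over all laws satisfying Assumptions~\ref{ass:rct} and~\ref{ass:shift}. Discarding the external data shows that $\calE\le1/(1-\pi)$. Thus $\calE\to0$ means that the oracle gain can be guaranteed, and $\calE\to1/(1-\pi)$ means that discarding the external data is asymptotically minimax. Below, $C$ denotes a constant depending only on $(\pi,B)$, unless stated otherwise.

\section{The External Sample Size Required by an Unknown Shift}

The following theorem is our main result. All proofs are in the appendices.

\begin{Th}\label{thm:main}
Fix $\pi$ and $B$ in Assumptions~\ref{ass:rct} and~\ref{ass:shift}. Let $n\to\infty$, with $m\ge1$ and $d\ge1$ depending on $n$, and write $\calE=\calE(n,m,d)$.
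\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $d\le n/\log n$, then $\calE\to0$ if and only if $m/n\to\infty$.
\item If $d\ge n^{1+\delta}$ for a fixed $\delta>0$, there are $c,C>0$, depending only on $(\pi,B,\delta)$, such that for all large $n$,
\begin{equation*}
c\min\left(1,\frac{nd}{m}\right)-\frac{C}{\sqrt n}\ \le\ \calE\ \le\ C\min\left(1,\frac{nd}{m}\right)+\frac Cn.
\end{equation*}
Hence $\calE\to0$ if and only if $m/(nd)\to\infty$. Moreover, $\calE\to1/(1-\pi)$ if $m/(nd)\to0$.
\item If $d\ge n(\log n)^{1+5/\eta}$ and $m\le n^{2-\eta}$ for a fixed $\eta\in(0,1)$, then $\calE\to1/(1-\pi)$.
\end{enumerate}
\end{Th}

Up to $n/\log n$ shift parameters therefore leave the required order of $m$ unchanged. Beyond $n^{1+\delta}$ parameters, \emph{each one} costs a number of external controls proportional to the size of the whole trial. On a polynomial scale, with $d\asymp n^\alpha$ and $m\asymp n^\beta$ for $\beta>1$,
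\begin{equation*}
\calE\to\begin{cases}0,&\alpha<\max(1,\beta-1),\\ 1/(1-\pi),&\alpha>\max(1,\beta-1).\end{cases}
\end{equation*}
Enlarging a database from $n^{1.01}$ to $n^{1.99}$ records does not raise the exponent of the dimension one can afford.

The two terms in the maximum come from two different estimators, which we describe next. Neither one estimates the shift.

\section{Proposed Calibrated Estimator for Shift Models of Any Dimension}\label{sec:cal}

The first estimator learns, from the external data alone, an imputation rule whose errors nearly average to zero under every shift in the model. The rule need not be close to $\nu$. This use of simultaneous calibration is due to \citet{Kim2022}. We construct the rule by defensive forecasting \citep{Vovk2005}, applied at all resolutions of the shift model at once so that no logarithmic factor is lost.

Let $J=\lceil\log_2m\rceil$. For $0\le j\le J$, choose a $B2^{-j}$-net $\calN_j$ of the ball $\{v\in\calV:\|v\|_\infty\le B\}$, contained in that ball, with $\calN_0=\{0\}$ and $|\calN_j|\le(3\cdot2^j)^d$. Such nets exist by the usual volume argument. Put $c_0=1$ and $\calF_0=\{1\}$. For $j\ge1$, put $c_j=3Be^B2^{-j}$ and
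\begin{equation*}
\calF_j=\left\{(e^{v'}-e^{v''})/c_j:\ v'\in\calN_j,\ v''\in\calN_{j-1},\ \|v'-v''\|_\infty\le3B2^{-j}\right\}.
\end{equation*}
The \emph{tests} at level $j$ are the following functions of $z$ and a forecast $\xi\in[-1,1]$:
\begin{equation*}
\calT_j=\left\{\pm f(z),\ \pm f(z)\{\xi-g(x)\}/2:\ f\in\calF_j\right\}.
\end{equation*}
Each test is bounded by one. Let $\eta_j=\{d(j+1)/m\}^{1/2}$, and give each $\phi\in\calT_j$ the initial weight $W_0(j,\phi)=2^{-j-1}/|\calT_j|$. Process the external records $i=1,\dots,m$ as follows.
\begin{enumerate}[leftmargin=*]
\item Form $D_i(z,\xi)=\sum_j\sum_{\phi\in\calT_j}W_{i-1}(j,\phi)\phi(z,\xi)\tanh\eta_j$, which is affine in $\xi$.
\item Set $\nu_i(z)=1$ if $D_i(z,1)\ge0$. Otherwise, set $\nu_i(z)=-1$ if $D_i(z,-1)\le0$. In the remaining case, let $\nu_i(z)$ be the root of $D_i(z,\cdot)$ in $(-1,1)$.
\item With $r_i=e^{\ell(Z_i,Y_i)}\{Y_i-\nu_i(Z_i)\}/(2e^B)$, update
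\begin{equation*}
W_i(j,\phi)=W_{i-1}(j,\phi)\left[1+r_i\,\phi\{Z_i,\nu_i(Z_i)\}\tanh\eta_j\right].
\end{equation*}
\end{enumerate}
Let $\wh\nu=m^{-1}\sum_{i=1}^m\nu_i$. The calibrated estimator $\tcal$ is \eqref{eq:trial} with the outcome of each trial control replaced by $\wh\nu(Z)$.

\begin{Th}\label{thm:cal}
Under Assumptions~\ref{ass:rct} and~\ref{ass:shift}, for all $n$, $m$, $d$, and $g$,
\begin{equation*}
\calR(\tcal)\le\calR(\wt\tau)-G+C\left(\frac{nd}{m}+\frac1n\right).
\end{equation*}
Suppose also that $n\to\infty$, $nd/m\to0$, and $\E\{\var(Y_1\mid X)\}$ is bounded away from zero. Then the Wald interval based on the sample variance of the $n$ summands of $\tcal$ has asymptotically nominal coverage, uniformly over such laws.
\end{Th}

Theorem~\ref{thm:cal} requires no consistent estimate of any regression. The tests $\pm f$ control the bias, and the remaining tests secure the variance reduction. The proof uses only the covering numbers of the shift model, so it also applies to nonlinear families with nets of the same size.

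\section{Proposed Conditional Estimator for Shift Models Smaller than the Trial}\label{sec:con}

The second estimator conditions on a rounded sufficient statistic for $v$, in the tradition of conditional logistic inference \citep{Rosenbaum1984}. Pool the $n_0$ trial controls and the $m$ external controls in random order, and let $R_i=1$ if pooled record $i$ comes from the trial.

By Auerbach's lemma, $\calV$ has a basis of functions with supremum norm one in which every coefficient of $v$ is at most $\|v\|_\infty$ in absolute value. Let $u_i$ be the vector of basis functions at $Z_i$, with each entry rounded to the nearest multiple of $1/(dn^3)$. Define
\begin{equation*}
M=\sum_iR_iu_i,\qquad \Omega=\Big\{r\in\{0,1\}^{n_0+m}:\ \sum_ir_i=n_0,\ \sum_ir_iu_i=M\Big\}.
\end{equation*}
Let $\wh\rho_i$ be the mean of $r_i$ under the law on $\Omega$ proportional to $\exp\{\sum_ir_i\ell(Z_i,Y_i)\}$. The conditional estimator $\tcon$ is \eqref{eq:trial} with its control sum $\sum_iR_i\{Y_i-g(X_i)\}$ replaced by $\sum_i\wh\rho_i\{Y_i-g(X_i)\}$.

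\begin{Th}\label{thm:con}
Under Assumptions~\ref{ass:rct} and~\ref{ass:shift}, $\calR(\tcon)\le\calR(\wt\tau)+C/n$ for all $n$, $m$, $d$, and $g$. If $m\ge2n$, then
\begin{equation*}
\calR(\tcon)\le\calR(\wt\tau)-G+C\left\{\frac{d\log(dn)}{n\log(m/n)}+\sqrt{\frac nm}\right\}^{1/2}+\frac Cn.
\end{equation*}
\end{Th}

The first ratio in the braces compares two description lengths. It takes about $n\log(m/n)$ bits to say which pooled records are trial controls, whereas $M$ has about $d\log(dn)$ bits. When the second number is much smaller, $M$ cannot single out the trial controls. Their weight is then spread over many external records.

\section{A Lower Bound under Exchangeability}\label{sec:lower}

The lower bound holds in a simple model. Let $Z=X$ consist of $k\ge2$ categorical covariates with $2L$ levels each. Let $\calV$ be the space of main effects, which has dimension at most $2kL$, and take $\ell=0$ and $g=0$.

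Write the level of covariate $j$ as $(I_j,S_j)\in\{1,\dots,L\}\times\{-1,1\}$. The $k$ covariates are independent in both populations, and they are uniform in the external population. Fix $0<a\le\min\{1/2,B/(2k)\}$. For an array of signs $\sigma=(\sigma_{j,i})$, let the trial population satisfy
\begin{equation}\label{eq:family}
\pr(I_j=i,S_j=s)=\frac{1+as\sigma_{j,i}}{2L},\qquad\text{and put}\quad\chi_\sigma(X)=\prod_{j=1}^kS_j\sigma_{j,I_j}.
\end{equation}
The log density ratio is additive and bounded by $2ka\le B$. Outcomes take values in $\{-1,1\}$. Treated outcomes have constant conditional mean $\tau_1$. Control outcomes have conditional mean $t\chi_\sigma(X)$ in \emph{both} sources. Thus exchangeability holds, and $\tau_0=ta^k$.

\begin{Th}\label{thm:lower}
For $h>0$, let $t_0=h/(a^k\sqrt n)$ and $\Lambda=mt_0^2\{(2n/L)^k+8/L\}$. If $t_0\le1/2$ and $\Lambda\le1/2$, then every estimator satisfies
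\begin{equation*}
\sup_{\sigma,\ \tau_1,\ |t|\le t_0}\calR(\wh\tau)\ \ge\ \frac1\pi+\left\{\frac{1-\pi}{1-t_0^2}\left(1+\frac{n}{La^2}\right)^k+\frac{10}{h^2}\right\}^{-1}-4h^2\sqrt\Lambda-\frac C{\sqrt n}.
\end{equation*}
On the same family, $\calR(\wt\tau)\le1/\pi+1/(1-\pi)$ and $\calR(\wt\tau)-G\le1/\pi+t_0^2/(1-\pi)$.
\end{Th}

The two terms of $\Lambda$ correspond to two ways of learning $t$ from external data. One can search for the hidden signs, which requires $mt^2$ of order $L$. At the relevant scale $t\asymp n^{-1/2}$, this gives the threshold $nd$. Alternatively, one can use the signs suggested by the trial covariates. But the fraction of external records for which all $k$ relevant signs appear in the trial is at most $(n/L)^k$.

\begin{Rem}
Two features of this family deserve mention. First, for fixed $k$ and $h$, the control regression is $O(n^{-1/2})$. The no-gain conclusion of Theorem~\ref{thm:main}(ii) therefore persists when $\mu_0$ is known in advance to accuracy $\epsilon_n$, as long as $\sqrt n\epsilon_n\to\infty$. Second, the construction depends on the nonlinearity of the model. If the density ratio itself were additive, $\chi_\sigma$ would have mean zero in the trial. Exponentiating main effects creates the interaction through which the outcome regression moves $\tau_0$.
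\end{Rem}

\section{The Value of a Validation Sample}

\citet{Shan2026} suggest learning the shift from validation data. The lower bound indicates that covariates from the trial population are the missing resource. Suppose that $Z=X$ and $\ell=0$, and that we observe $n_v$ further independent covariate vectors from that population, without outcomes. Let $\calE_v$ be the shortfall \eqref{eq:shortfall} over such specifications, for estimators that may use these data.

\begin{Pro}\label{prop:val}
Under Assumptions~\ref{ass:rct} and~\ref{ass:shift} with $Z=X$ and $\ell=0$, let $n\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $d\ge(n+n_v)^{1+\delta}$ for a fixed $\delta>0$ and $m/(nd)\to0$, then $\calE_v\to1/(1-\pi)$.
\item If $d\ge n$, $n_v\ge d\log d$, and $m/(d\log d)\to\infty$, then $\limsup\calE_v\le0$.
\end{enumerate}
\end{Pro}

For $d$ polynomial in $n$ and at least $n^{1+\delta}$, a validation sample slightly larger than the shift model thus reduces the number of external controls needed by a factor of order $n/\log n$ or more.

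\section{Conclusions}

\paragraph{Related work.}
Efficiency bounds for borrowing are available under exchangeability \citep{Li2023} and under finite-dimensional departures from it \citep{Li2025}. A recent preprint derives the limiting bound when the external samples are much larger than the target sample \citep{Functionals2027}, and \citet{Chen2026} studies the gains that parametric models offer in this regime. Another preprint treats minimax adaptation to smooth discrepancies between the sources \citep{Adaptation2026}. For estimating equations of growing dimension, \citet{Lin2024} show that plug-in estimators can fail once $d^2$ exceeds the sample size, and that the jackknife works when the sample size exceeds $d^{3/2}$, up to logarithms.

The closest precedent for Theorem~\ref{thm:cal} is the universal adaptability of \citet{Kim2022}, who use multicalibration \citep{HJ2018} to transport a mean under any propensity score in a given class. Sequential algorithms for such predictors, and their conversion to independent samples, appear in \citet{Vovk2005} and \citet{Gupta2022}. \citet{Hu2022} study the sample complexity of being accurate for all test functions simultaneously. Lower bounds for that task do not settle ours, because here only one shift matters and the estimator observes a sample from the shifted population.

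Conditioning on an approximately sufficient statistic is developed for testing by \citet{Barber2022}. The proof of Theorem~\ref{thm:con} is inspired by the bound of \citet{Hadar2019} on what a short message reveals about a correlation. Theorem~\ref{thm:lower} correlates two nuisance functions under the prior, as in \citet{Robins1997} and \citet{Robins2009}, and uses the second-moment method for spiked tensors \citep{Perry2020}.

\paragraph{Position of our work in the literature.}
To our knowledge, Theorem~\ref{thm:main} is the first result giving matching necessary and sufficient external sample sizes for a log-linear shift model larger than the trial. Classical efficiency calculations suggest that $m/n\to\infty$ delivers the oracle gain. Uniformly over log-linear shift models, this is correct up to $d=n/\log n$ and is off by a factor of $d$ from $d=n^{1+\delta}$ onward.

Several questions remain. We do not determine the exact order of the required $m$ between these two ranges. A particular feature space may need fewer external controls than the least favorable one. Both estimators take time exponential in $d$ in general, so they establish statistical feasibility only. Finally, our guarantees assume that the shift model is correct.

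\appendix

\section{Proof of Theorem~\ref{thm:cal}}

\emph{Step 1: a deterministic bound.}
By construction, $\{y-\nu_i(z)\}D_i\{z,\nu_i(z)\}\le0$ for all $z$ and all $y\in[-1,1]$. At step $i$ the total weight changes by $r_iD_i\{Z_i,\nu_i(Z_i)\}\le0$. The weights are positive and initially sum to at most one, so $W_m(j,\phi)\le1$ for every test.

For $|x|\le1$, convexity gives $e^{\eta x}\le\cosh\eta+x\sinh\eta$, and hence $1+x\tanh\eta\ge e^{\eta x-\eta^2/2}$. Also, $|r_i|\le1$ and $\log(2^{j+1}|\calT_j|)\le6d(j+1)$. Therefore, for $\phi\in\calT_j$,
\begin{equation}\label{eq:regret}
\sum_{i=1}^mr_i\,\phi\{Z_i,\nu_i(Z_i)\}\le\frac{6d(j+1)}{\eta_j}+\frac{m\eta_j}2\le7\sqrt{md(j+1)}.
\end{equation}
Since $\calT_j=-\calT_j$, the same bound holds for the absolute value.

Let $v_j\in\calN_j$ be nearest to the true $v$. Telescoping gives $e^{v_J}=\sum_{j=0}^Jc_jf_j$ with $f_j\in\calF_j$, and $\|e^v-e^{v_J}\|_\infty\le C/m$. Write $w_i=(dp/dq)(Z_i,Y_i)$. Since $\sum_jc_j\sqrt{j+1}\le C$, \eqref{eq:regret} yields
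\begin{equation}\label{eq:empirical}
\Big|\sum_{i=1}^mw_i\{Y_i-\nu_i(Z_i)\}\Big|+\Big|\sum_{i=1}^mw_i\{Y_i-\nu_i(Z_i)\}\{\nu_i(Z_i)-g(X_i)\}\Big|\le C\sqrt{md}.
\end{equation}

\emph{Step 2: transfer to the trial population.}
Let $\E_p$ integrate over a new control record with the external data held fixed, and define
\begin{equation*}
b_1=\E_p\{Y-\wh\nu(Z)\},\qquad b_2=\frac1m\sum_{i=1}^m\E_p\left[\{Y-\nu_i(Z)\}\{\nu_i(Z)-g(X)\}\right].
\end{equation*}
The function $\nu_i$ depends only on the first $i-1$ external records. The two sums in \eqref{eq:empirical} therefore differ from $mb_1$ and $mb_2$ by martingales with bounded increments. It follows that
\begin{equation}\label{eq:b}
\E(b_1^2+b_2^2)\le Cd/m.
\end{equation}

\emph{Step 3: the risk.}
Let $\wt\psi$ and $\psi$ denote one summand of $\wt\tau$ and of $\tcal$, each minus $\tau$. They agree for a treated patient. With $\bar g=g-(1-\pi)\tau$, for a control they equal $-(Y-\bar g)/(1-\pi)$ and $-(\wh\nu-\bar g)/(1-\pi)$. Conditionally on the external data, Jensen's inequality gives
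\begin{align*}
(1-\pi)\{\E(\wt\psi^2)-\E(\psi^2)\}
&\ge\frac1m\sum_{i=1}^m\left\{\E_p(Y-\bar g)^2-\E_p(\nu_i-\bar g)^2\right\}\\
&=\frac1m\sum_{i=1}^m\E_p(Y-\nu_i)^2+2b_2+2(1-\pi)\tau b_1\\
&\ge(1-\pi)G-C(|b_1|+|b_2|).
\end{align*}
The last step holds because $\nu$ minimizes squared error among functions of $Z$.

Given the external data, the summands of $\tcal$ are independent and identically distributed, and $\psi$ has mean $b_1$. Hence the conditional scaled risk is at most $\E(\psi^2)+nb_1^2$. Since $\E(\wt\psi^2)=\calR(\wt\tau)$, \eqref{eq:b} gives
\begin{equation*}
\calR(\tcal)\le\calR(\wt\tau)-G+C\sqrt{d/m}+Cnd/m.
\end{equation*}
The risk bound follows from $2\sqrt{d/m}\le nd/m+1/n$.

For the interval, the summands are bounded, and their variance given the external data is at least $\E\{\var(Y_1\mid X)\}/\pi$. Apply the Berry--Esseen theorem conditionally, and Chebyshev's inequality to the sample variance. By \eqref{eq:b}, $\sqrt nb_1\to0$ in probability, uniformly. \qed

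\section{Proof of Theorem~\ref{thm:con}}\label{app:con}

\begin{Lem}\label{lem:overlap}
Let $R\in\{0,1\}^K$ have law proportional to $\prod_i\omega_i^{r_i}$ on $\{r:\sum_ir_i=s\}$, where $s\le n$, $\omega_i>0$, and $\omega_i/\omega_j\le e^{4B}$ for all $i,j$. If $M$ is a function of $R$ with at most $e^H$ values, then for every $\lambda>0$,
\begin{equation*}
\E\sum_i\pr(R_i=1\mid M)^2\le\frac{H+e^{4B+\lambda}n^2/K}{\lambda}.
\end{equation*}
\end{Lem}

\begin{proof}
Exchanging coordinates $i$ and $j$ shows that $\pr(R_i=1)\le e^{4B}\pr(R_j=1)$. These probabilities sum to $s$, so each is at most $e^{4B}s/K$. Conditioning some coordinates to equal one gives a law of the same form, with a ratio $s/K$ that is no larger. Thus $\E\prod_{i\in S}R_i\le\beta^{|S|}$ for every set $S$, where $\beta=e^{4B}n/K$.

For $x\in[0,1]^K$ with $\sum_ix_i\le n$, expanding the product gives
\begin{equation*}
\E e^{\lambda\sum_ix_iR_i}=\E\prod_i\{1+R_i(e^{\lambda x_i}-1)\}\le\prod_i\{1+\beta(e^{\lambda x_i}-1)\}\le\exp(\beta e^\lambda n).
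\end{equation*}
The vector $\rho=\E(R\mid M)$ takes at most $e^H$ values, each of which is such an $x$. By Jensen's inequality and summation over these values, $\exp(\lambda\E\sum_i\rho_iR_i)\le\exp(H+\beta e^\lambda n)$. Finally, $\E\sum_i\rho_iR_i=\E\sum_i\rho_i^2$.
\end{proof}

\emph{Step 1: comparison with a conditional expectation.}
Let $\calG$ be generated by $n_0$, the treated records, the pooled control records without their labels, and $M$. Put $\tau^*=\E(\wt\tau\mid\calG)$. Given $\calG$, the label vector has law proportional to $\exp[\sum_ir_i\{\ell(Z_i,Y_i)+v(Z_i)\}]$ on $\Omega$. For $r,r'\in\Omega$ the rounded features cancel, so
\begin{equation*}
\Big|\sum_i(r_i-r_i')v(Z_i)\Big|\le dB\cdot2n\cdot\frac1{2dn^3}=\frac B{n^2}.
\end{equation*}
The law defining $\wh\rho$ is therefore within a factor $e^{\pm B/n^2}$ of the true conditional law. Hence $|\tcon-\tau^*|\le C/n^2$. With $\|\cdot\|$ denoting the $L^2$ norm, we obtain
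\begin{equation}\label{eq:RB}
\calR(\tcon)\le\calR(\wt\tau)-n\|\wt\tau-\tau^*\|^2+C/n.
\end{equation}
This proves the first claim.

\emph{Step 2: reduction to the outcome noise.}
Let $e_i=Y_i-\nu(Z_i)$, $\Xi=\sum_iR_ie_i$, and $U=-\Xi/\{n(1-\pi)\}$. Direct calculation gives $\|U\|^2=\E\{(\wt\tau-\tau)U\}=G/n$. Consequently,
\begin{align}
n\|\wt\tau-\tau^*\|^2&\ge2n\E\{(\wt\tau-\tau^*)U\}-n\|U\|^2\nonumber\\
&=G-2n\E\{(\wt\tau-\tau)\E(U\mid\calG)\}\ \ge\ G-Cn^{-1/2}\|\E(\Xi\mid\calG)\|.\label{eq:gain}
\end{align}

\emph{Step 3: the noise is nearly unpredictable from $\calG$.}
Put $\gamma=e^{-2B}$. By \eqref{eq:model}, $q(\cdot\mid z)\ge\gamma p(\cdot\mid z)$. Thus $q(\cdot\mid z)=\gamma p(\cdot\mid z)+(1-\gamma)q'(\cdot\mid z)$ for some conditional law $q'$. We may generate the pooled outcomes, given the labels and the $Z_i$, as follows. Draw independent $A_i\sim\mathrm{Bernoulli}(\gamma)$. Draw $Y_i$ from $q'(\cdot\mid Z_i)$ if $A_i=R_i=0$, and from $p(\cdot\mid Z_i)$ otherwise.

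Let $I=\{i:A_i=1\}$ and $\Xi'=\gamma^{-1}\sum_{i\in I}R_ie_i$. For a trial control, $A_i$ is independent of the observed data. Hence $\E(\Xi'\mid\text{data})=\Xi$, and so $\E(\Xi'\mid\calG)=\E(\Xi\mid\calG)$.

Let $\calH$ be generated by $n_0$, the treated records, all $Z_i$ and $A_i$, and the pairs $(R_i,Y_i)$ for $i\notin I$. Given $\calH$, the outcomes $(Y_i)_{i\in I}$ are independent, have laws $p(\cdot\mid Z_i)$, and are independent of $(R_i)_{i\in I}$ and $M$. Put $\rho_i=\pr(R_i=1\mid\calH,M)$. The $\sigma$-field generated by $\calH$, $M$, and $(Y_i)_{i\in I}$ contains $\calG$. Conditioning on it gives
\begin{equation}\label{eq:noise}
\|\E(\Xi\mid\calG)\|^2\le\gamma^{-2}\Big\|\sum_{i\in I}\rho_ie_i\Big\|^2\le\gamma^{-2}\E\sum_{i\in I}\rho_i^2.
\end{equation}

Given $\calH$, the labels $(R_i)_{i\in I}$ satisfy Lemma~\ref{lem:overlap}, with $\omega_i\in[e^{-2B},e^{2B}]$ the marginal density ratio at $Z_i$. The statistic $M$ has at most $(2dn^4+1)^d$ values, so we may take $H=Cd\log(dn)$. On the event $|I|\ge\gamma m/2$, apply the lemma with $\lambda=\frac12\log(m/n)$. The complement has probability at most $C/m$ by Chebyshev's inequality, and $\sum_i\rho_i^2\le n$ always. Hence
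\begin{equation*}
\frac1n\E\sum_{i\in I}\rho_i^2\le C\left\{\frac{d\log(dn)}{n\log(m/n)}+\sqrt{\frac nm}\right\}.
\end{equation*}
Combine this with \eqref{eq:RB}--\eqref{eq:noise}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

On this family, $\calR(\wt\tau)=1/\pi+1/(1-\pi)-\tau^2$ and $G=(1-t^2)/(1-\pi)$. This proves the last sentence of the theorem.

We use the van Trees inequality \citep{Gill1995} in the following form. If a smooth model indexed by $\theta\in[-b,b]$ has Fisher information at most $\mathcal I$, then the Bayes squared-error risk under the squared-cosine prior on $[-b,b]$ is at least $(\mathcal I+10/b^2)^{-1}$.

Give $\tau_1$ and $\tau_0=ta^k$ independent priors of this kind, with $b=n^{-1/4}$ and $b=h/\sqrt n$, respectively. Independently, take all signs $\sigma_{j,i}$ to be independent and uniform. The likelihood factors into a function of $\tau_1$ and a function of $(\tau_0,\sigma)$. The Bayes risk for $\tau$ is therefore the sum of the Bayes risks for $\tau_1$ and $\tau_0$. The information for $\tau_1$ is at most $n\pi/(1-n^{-1/2})$, so its scaled Bayes risk is at least $1/\pi-Cn^{-1/2}$. It remains to treat $\tau_0$.

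\emph{Step 1: the external sample is close to pure noise.}
Say that a trial patient \emph{visits} the pair $(j,i)$ if that patient has $I_j=i$. Condition on $(\tau_0,\tau_1)$, the trial data, and the signs at all visited pairs. The trial likelihood does not involve the other signs, so they remain independent and uniform. Let $Q$ be the resulting conditional law of the external sample. Let $Q_0$ be its law when $t=0$, which does not depend on $\sigma$.

One external record has likelihood ratio $1+tY\chi_\sigma(X)$. Let $\sigma,\sigma'$ be two conditionally independent copies of the sign array, and put $O_j=L^{-1}\sum_i\sigma_{j,i}\sigma'_{j,i}$ and $\lambda=mt_0^2$. Then
\begin{equation*}
1+\chi^2(Q\,\|\,Q_0)=\E\Big(1+t^2\prod_{j=1}^kO_j\Big)^m\le\E\exp\Big(\frac\lambda k\sum_{j=1}^k|O_j|^k\Big)\le\frac1k\sum_{j=1}^k\E e^{\lambda|O_j|^k}.
\end{equation*}
The two inequalities use the arithmetic--geometric mean inequality and convexity.

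Write $O_j=f_j+N_j$, where $f_j\le n/L$ is the fraction of visited pairs for covariate $j$, and $LN_j$ is a sum of at most $L$ independent uniform signs. Either $|O_j|\le2f_j$ or $|O_j|\le2|N_j|$. Since $|O_j|\le1$ and $k\ge2$,
\begin{equation*}
|O_j|^k\le(2n/L)^k+4N_j^2.
\end{equation*}
We have $\E e^{xN_j}\le e^{x^2/(2L)}$ for all real $x$. Integrating over a centered normal $x$ with variance $8\lambda$ gives
\begin{equation*}
\E e^{4\lambda N_j^2}\le(1-8\lambda/L)^{-1/2}\le e^{8\lambda/L},
\end{equation*}
because $8\lambda/L\le\Lambda\le1/2$. Thus $\chi^2(Q\,\|\,Q_0)\le e^\Lambda-1\le2\Lambda$, and the total variation distance is at most $\sqrt\Lambda$.

Replacing the external sample by an independent draw from $Q_0$ therefore changes the joint law of $\tau_0$ and the data by at most $\sqrt\Lambda$. The posterior mean of $\tau_0$ lies in $[-h/\sqrt n,h/\sqrt n]$, so its scaled loss is at most $4h^2$. Hence the scaled Bayes risk for $\tau_0$ is at least its value for the trial data alone, minus $4h^2\sqrt\Lambda$.

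\emph{Step 2: the information in the trial.}
Call a pair \emph{shared} if at least two patients visit it. Reveal the signs at shared pairs, which can only lower the Bayes risk. The joint law of the covariates, the treatments, and the revealed signs does not depend on $\tau_0$.

Given these variables, the signs at unshared visited pairs are independent. By \eqref{eq:family}, each corresponding factor $S_j\sigma_{j,I_j}$ has mean $a$. The control outcomes are therefore conditionally independent. A control who visits $V$ shared pairs has conditional mean $\pm ta^{k-V}=\pm\tau_0a^{-V}$, with a known sign. That patient contributes Fisher information at most $a^{-2V}/(1-t_0^2)$.

The indices $I_j$ are uniform and independent across patients and covariates. Each of a patient's $k$ pairs is thus shared with probability at most $n/L$, independently of the others. Consequently $\E(a^{-2V})\le\{1+n/(La^2)\}^k$, and the total information is at most
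\begin{equation*}
\frac{n(1-\pi)}{1-t_0^2}\left(1+\frac n{La^2}\right)^k.
\end{equation*}
The van Trees inequality completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Part (i).}
If $d\le n/\log n$, then $d\log(dn)\le2n$ for large $n$. Theorem~\ref{thm:con} gives $\limsup\calE\le0$ when $m/n\to\infty$.

For a lower bound, take no covariates, no shift, $g=0$, and outcomes in $\{-1,1\}$. Give $\tau_0$ and $\tau_1$ independent squared-cosine priors on $[-n^{-1/4},n^{-1/4}]$. The information for $\tau_0$ is at most $(n+m)/(1-n^{-1/2})$, and $\calR(\wt\tau)-G\le1/\pi+Cn^{-1/2}$. As in Appendix~\ref{app:lower}, the van Trees inequality gives $\calE\ge n/(n+m)-Cn^{-1/2}$. The two bounds prove (i).

For the remaining parts, set $L=\lfloor d/(2k)\rfloor$ and $a=\min\{1/2,B/(2k)\}$. Whenever $t_0,\Lambda\le1/2$, Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:lower}
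\calE\ge\left\{\frac{1-\pi}{1-t_0^2}\left(1+\frac n{La^2}\right)^k+\frac{10}{h^2}\right\}^{-1}-4h^2\sqrt\Lambda-\frac{t_0^2}{1-\pi}-\frac C{\sqrt n}.
\end{equation}

\emph{Part (ii).}
The upper bound follows from Theorem~\ref{thm:cal} and $\calE\le1/(1-\pi)$. For the lower bound, take $k=1+\lceil1/\delta\rceil$, and let constants depend on $\delta$. Since $n/d\le d^{-\delta/(1+\delta)}$ and $k\ge(1+\delta)/\delta$, we have $(2n/L)^k\le C/d$ for large $n$. Thus
\begin{equation*}
\Lambda\le Ch^2\frac m{nd},\qquad t_0^2\le\frac{Ch^2}n,\qquad\left(1+\frac n{La^2}\right)^k\to1.
\end{equation*}
Choose $h^2=c'\min(1,nd/m)$, with $c'\le1$ small enough that $\sqrt\Lambda\le1/200$. For large $n$, the right side of \eqref{eq:lower} is at least $h^2/12-h^2/50-Cn^{-1/2}$, as required.

If $m/(nd)\to0$, instead keep $h$ fixed. Then $\Lambda\to0$, and $\liminf\calE\ge(1-\pi+10/h^2)^{-1}$. Let $h\to\infty$.

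\emph{Part (iii).}
Fix $h$ and take $k=\lfloor\eta\log n/(4\log\log n)\rfloor$. For large $n$,
\begin{equation*}
n^{\eta/5}\le(\log n)^k\le n^{\eta/4},\qquad a^{-1}\le\log n,\qquad L\ge2n(\log n)^{5/\eta}.
\end{equation*}
It follows that $t_0^2\le h^2n^{\eta/2-1}$, $(2n/L)^k\le1/n$, and $kn/(La^2)\to0$. Since $m\le n^{2-\eta}$, we get $\Lambda\le5h^2n^{-\eta/2}\to0$. Again \eqref{eq:lower} gives $\liminf\calE\ge(1-\pi+10/h^2)^{-1}$, and we let $h\to\infty$. \qed

\section{Proof of Proposition~\ref{prop:val}}

\emph{Part (i).}
In Appendix~\ref{app:lower}, count visits by validation patients as well as by trial patients. The only change is that $n+n_v$ replaces $n$ in $(2n/L)^k$ and in $\{1+n/(La^2)\}^k$. Since $d\ge(n+n_v)^{1+\delta}$, the proof of Theorem~\ref{thm:main}(ii) applies unchanged.

\emph{Part (ii).}
Let $n'=\lceil d\log d\rceil$, so that $n'/n\to\infty$ and $m/n'\to\infty$. Combine all trial patients with $n'-n$ validation patients, label them $R_i=1$, and pool them with the external controls. Define $M$ and $\wh\rho_i$ as in Section~\ref{sec:con}, with $n'$ in place of both $n$ and $n_0$. Since $Z=X$ and $\ell=0$, this requires only covariates.

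Attach to every pooled patient a control outcome, latent if it is unobserved. Write $F_i=Y_{0,i}-g(X_i)$ and $\theta_t=\E\{Y_t-g(X)\}$, with the expectation taken in the trial population. Define
\begin{equation*}
\wh\theta_0=\frac1{n'}\sum_{i\ \rm external}\wh\rho_iF_i+\frac1n\sum_{i\ \rm in\ trial}\frac{1-T_i}{1-\pi}\wh\rho_iF_i,
\qquad\theta^*=\frac1{n'}\sum_{i\ \rm pooled}\wh\rho_iF_i.
\end{equation*}
The first quantity uses only observed data.

As in Step 1 of Appendix~\ref{app:con}, $\theta^*$ is within $C/n'^2$ of a conditional expectation of $n'^{-1}\sum_iR_iF_i$. Hence $\E(\theta^*-\theta_0)^2\le C/n'=o(1/n)$.

Given the pooled records and their labels, the trial patients are a simple random sample of the $n'$ patients with $R_i=1$, and their treatments are independent coin flips. Thus $\wh\theta_0$ has conditional mean $\theta^*$ and conditional variance at most $C(nn')^{-1}\sum_iR_i\wh\rho_i^2$. Let $\rho_i$ be the true probability that $R_i=1$ given the pooled covariates and $M$. We have $\wh\rho_i^2\le\wh\rho_i\le C\rho_i$. Lemma~\ref{lem:overlap}, with $\lambda=\frac12\log(m/n')$, gives
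\begin{equation*}
n\E(\wh\theta_0-\theta^*)^2\le\frac C{n'}\E\sum_i\rho_i^2\le C\left\{\frac{d\log(dn')}{n'\log(m/n')}+\sqrt{\frac{n'}m}\right\}\to0.
\end{equation*}

Let $\wh\theta_1$ be the mean of $Y-g(X)$ over treated patients, or zero if there are none. Then $\calR(\wh\theta_1-\wh\theta_0)=\var\{Y_1-g(X)\}/\pi+o(1)$, uniformly. On the other hand,
\begin{equation*}
\calR(\wt\tau)-G\ge\frac{\var\{Y_1-g(X)\}}\pi+\frac{\theta_1^2}\pi+\frac{\theta_0^2}{1-\pi}-(\theta_1-\theta_0)^2\ge\frac{\var\{Y_1-g(X)\}}\pi,
\end{equation*}
where the last step is the Cauchy--Schwarz inequality. \qed

\end{document}
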